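\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Computing the Distance of Bounded-Degree, Constant-Rate LDPC Codes in Time Subexponential in the Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng, Liu, Yan and Wang showed that the size and number of the smallest $(a,b)$-trapping sets of a binary code of length $n$ can be computed in time $O((b+1)^2 4^k n)$ from a width-$k$ tree decomposition of its Tanner graph. We show that, for LDPC codes with bounded degrees and rate bounded away from zero, the minimum distance and the number of minimum-weight codewords can be computed from such a decomposition in time $2^{O(k/\log\log k)}n$. For $b>0$ and bounded degrees, the same bound holds with $k+a$ in place of $k$, provided that a smallest set exists and has size $a$. If no decomposition is given, a polynomial in $n$ is added. These algorithms call a recent subexponential algorithm for partition functions. Without that subroutine, and for arbitrary Tanner graphs with a given decomposition, we replace $4^k$ by $k^{O(1)}2^k$ for $b=0$ and by $k^{O(1)}2^{(3b+1)k/(2b+1)}$ in general, keeping the complexity linear in $n$. Unless W[1] has randomized fixed-parameter algorithms, the subexponential bounds need the degree condition, the rate condition and the dependence on $a$.
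\end{abstract}

\section{Introduction}

Low-density parity-check (LDPC) codes \cite{gallager} are decoded by passing messages on a sparse bipartite graph, the Tanner graph. On a good channel, most failures of such decoders are traced to $(a,b)$-trapping sets \cite{richardson}, that is, sets of $a$ variable nodes that leave exactly $b$ checks unsatisfied. Estimates of the error floor rest on the size and multiplicity of the smallest ones. This motivates the following problem.

\textbf{Problem}: MINIMUM TRAPPING SET

\textbf{Instance}: A Tanner graph $G$ with $n$ variable nodes, and a number $b\ge0$ of unsatisfied checks.

\textbf{Question}: Determine the least $a$, if any, for which $G$ has an $(a,b)$-trapping set. Count the sets of that size and output one.

\noindent For $b=0$, this asks for the minimum distance $d_{\min}$ and its multiplicity.

The problem is NP-hard \cite{vardy,mcgregor}, and the distance problem remains hard for regular LDPC codes \cite{jia}. When degrees are bounded, a search over connected clusters finds the distance in time $2^{O(d_{\min})}n$ \cite{dumer}. In October 2026, two preprints \cite{openai,anthropic} gave subexponential algorithms for 3-SAT, and Gaspers \cite{gaspers} extended the method to partition functions over commutative rings. Using \cite{openai}, Silas \cite{silas} computed the weight distribution of a code with bounded check degrees in time $2^{O(n/\sqrt{\log n})}$. Consequences for other parameterized problems appear in \cite{kundu}.

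For long structured codes, such as spatially coupled codes, the treewidth $k$ of the Tanner graph can be far smaller than $n$. Peng, Liu, Yan and Wang \cite{peng} computed the size and number of the smallest trapping sets from a given tree decomposition, in time $O(4^kn)$ for $b=0$ and $O((b+1)^24^kn)$ in general. The distance algorithm of Cheng, Guo and Pan \cite{cheng} likewise spends $O(4^w)$ steps per join of a rank decomposition of width $w$. Fourier transforms are known to give time $2^kn^{O(1)}$ for parity problems on tree decompositions \cite{vanrooij,residue}. There the solution size becomes an extra table index, so the time is superlinear in $n$, and van Rooij \cite{vanrooij} asks whether such superlinear factors can be avoided. All these bounds are exponential in the width. For many standard graph problems this is unavoidable unless $\mathrm{FPT}=\mathrm{W}[1]$, despite the new algorithms for 3-SAT \cite{molter}.

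We show that the distance of an LDPC code is an exception. Given a tree decomposition of width $k$, we solve MINIMUM TRAPPING SET within the following bounds.
\begin{itemize}
\item For $b=0$, bounded degrees and rate at least a positive constant, the time is $2^{O(k/\log\log k)}n$ (Theorem~\ref{thm:main}). This is our main result. It covers all $(d_v,d_c)$-regular codes with fixed $d_v<d_c$.
\item For $b>0$ and bounded degrees, the time is $2^{O((k+a)/\log\log(k+a))}n$ if a smallest set exists and has size $a$ (Theorem~\ref{thm:subb}).
\item For arbitrary Tanner graphs, the time is $k^{O(1)}2^kn$ if $b=0$ (Theorem~\ref{thm:gen0}), and $k^{O(1)}(b+1)^22^{(3b+1)k/(2b+1)}n$ in general (Theorem~\ref{thm:genb}). The base is below $2^{3/2}$ for every $b$. Here arithmetic on the counts has unit cost, as is implicit in \cite{peng}.
\end{itemize}
The first two results use the algorithm of \cite{gaspers}, and the third does not. The first two also hold without a given decomposition, at an additive cost polynomial in $n$.

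The algorithm of \cite{gaspers} can evaluate one entry of a dynamic programming table quickly, but the usual tables have $2^k$ entries. We show that the graph can be cut, depending on the trapping set, so that only $2^{o(k)}$ boundary states ever occur. The choice of cuts is reminiscent of Baker's layering method \cite{baker}. Our layers grow exponentially with their depth, and we compensate with thresholds that decay like the terms of the harmonic series.

Section~\ref{sec:pre} fixes notation and states the result of \cite{gaspers}. Sections~\ref{sec:zero} and~\ref{sec:pos} treat $b=0$ and $b>0$. Section~\ref{sec:hard} shows that the hypotheses of the subexponential bounds are needed, under a standard complexity assumption. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary, and $\log\log x$ is read as $1$ for $x<4$. Our algorithms are deterministic and run on a word RAM, where a word can hold an address or an integer of $O(k+\log n)$ bits. Only in Theorems~\ref{thm:gen0} and~\ref{thm:genb}, and only for the \emph{number} of smallest sets, do we charge unit cost for arithmetic on longer integers.

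\subsection{Trapping Set}

Let $G=(\mathcal L\cup\mathcal R,\mathcal E)$ be a Tanner graph with $n$ variable nodes $\mathcal L$ and $O(n)$ check nodes $\mathcal R$. The rate of its code is the dimension divided by $n$. We write $\Gamma(u)$ for the neighbors of a vertex $u$ and $\delta(u)$ for its incident edges. For $S\subseteq\mathcal L$, let $\Gamma^o(S)$ be the set of checks with an odd number of neighbors in $S$. Sets are identified with vectors over $\mathbb F_2$, with symmetric difference $\oplus$ as addition. Then $\Gamma^o$ is a linear map.

\begin{definition}
An $(a,b)$-trapping set is a nonempty set $S\subseteq\mathcal L$ with $|S|=a$ and $|\Gamma^o(S)|=b$.
\end{definition}

\subsection{Treewidth}

\begin{definition}
A tree decomposition of $G$ is a tree $T$ with a bag $B_t$ of vertices at each node $t$. Each edge of $G$ lies in some bag, and the bags containing any one vertex form a nonempty subtree. The width is $\max_t|B_t|-1$, and the treewidth $tw(G)$ is the least possible width.
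\end{definition}

A given decomposition is assumed to have $O(n)$ nodes and width $k\ge1$. In time $k^{O(1)}n$ it can be made \emph{nice}, with $O(kn)$ nodes \cite{kloks}. A nice decomposition is rooted, and its root and leaves have empty bags. Each non-leaf node introduces one vertex, forgets one vertex, or joins two children whose bags equal its own.

\begin{definition}
A $(D,p)$-tree-partition of $G$ is a partition of its vertices into possibly empty parts $P_t$ of size at most $p$, indexed by a rooted tree in which each node has at most $D$ children. Each edge of $G$ lies within a part or joins the parts of a node and its parent.
\end{definition}

For a node $t$ of a tree-partition, $V_t$ is the union of the parts in the subtree of $t$, and $E_t$ is the set of edges with exactly one end in $V_t$. These edges join $P_t$ to the parent part. Hence $|E_t|\le\Delta p$ if $G$ has maximum degree at most $\Delta$.

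\subsection{Partition Functions}

An instance of \emph{Ring CSP} over a commutative ring consists of variables with finite domains and of constraints. A constraint is a ring-valued function of some of the variables. Its \emph{width} is the sum of the logarithms of their domain sizes. The \emph{partition function} is the sum, over all assignments, of the product of the constraints. We use the following result from a preprint of Gaspers, which builds on \cite{openai,anthropic}.

\begin{theorem}[{\cite[Theorem 27]{gaspers}}]\label{thm:csp}
Suppose that the constraint widths are at most $\beta$ and sum to $w$. The partition function can be computed deterministically with
\[
2^{O(w/\sqrt{\log(2+w/\beta)})}
\]
operations, up to a factor polynomial in the size of the constraint tables. A ring addition or multiplication counts as one operation, and the constants do not depend on the ring.
\end{theorem}

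We also use a standard estimate. For reals $0<\theta\le M$, the number of subsets of size at most $\theta$ in a set of at most $M$ elements is at most
\begin{equation}\label{eq:binom}
(eM/\theta)^{\theta}.
\end{equation}

\section{Computing the Size and Number of the Smallest Trapping Sets with $b=0$}\label{sec:zero}

We keep track of unsatisfied checks throughout this section, so that Section~\ref{sec:pos} can reuse the constructions. In the first two subsections, $G$ has maximum degree at most a constant $\Delta\ge1$, on which hidden constants may depend.

\subsection{Three Properties of Graphs with Bounded Degree}

The existence of the following partition is due to Distel and Wood \cite{distel}, who refined an argument in \cite{ding}. We give a version of the construction that runs in linear time.

\begin{lemma}\label{lem:part}
From a tree decomposition of width $k$, a $(D,p)$-tree-partition with $O(n)$ nodes, $D=6\Delta$ and $p=6\Delta^2(k+1)$ can be computed in time $k^{O(1)}n$.
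\end{lemma}

\begin{proof}
Duplicate bags so that $T$ has maximum degree three. Root $T$ and preprocess it for constant-time lowest common ancestor queries \cite{harel}. For each vertex $u$, fix a node $\eta(u)$ whose bag contains $u$. We process the components of $G$ separately, using the same $T$, and hang the resulting trees from a path of empty parts. So assume that $G$ is connected.

We place vertices into parts recursively. A call is associated with a subtree $Q$ of $T$ and the set $U$ of unplaced vertices occurring in bags of $Q$. We maintain that no vertex of $U$ occurs in a bag outside $Q$. Thus every unplaced neighbor of a vertex of $U$ lies in $U$.

The only argument actually passed to the call is a nonempty set $F\subseteq U$ of size at most $q=4\Delta^2(k+1)$. It contains every vertex of $U$ that has a neighbor outside $U$. Initially $Q=T$, and $F$ is any single vertex.

Put a token on $\eta(u)$ for each $u\in F$. While possible, select a deepest node whose subtree holds more than $|F|/(2\Delta)$ tokens, and discard those tokens. The selected set $X$ satisfies $1\le|X|\le2\Delta$. Each component of $T-X$ originally held at most $|F|/(2\Delta)$ tokens. Each selected node is the lowest common ancestor of two, possibly equal, nodes of $\eta(F)$, so $X\subseteq Q$. Create the part
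\[
P=F\cup\Big(U\cap\bigcup_{x\in X}B_x\Big),
\]
which has size at most $q+2\Delta(k+1)\le p$.

The forest $Q-X$ has at most $6\Delta$ components, and each vertex of $U\setminus P$ occurs in only one of them. For a component $Q'$, let $U'$ be the set of these vertices, and let $F'$ consist of those with a neighbor in $P$. Since $F\subseteq P$, every edge leaving $U'$ ends in $P$. If $U'\ne\emptyset$, then $F'\ne\emptyset$ by connectivity, and we make a child call with $F'$.

A vertex $u\in P$ with a neighbor in $U'$ either lies in a bag of $X$, or lies in $F$ and has $\eta(u)\in Q'$. Therefore
\[
|F'|\le\Delta\Big(2\Delta(k+1)+\frac{|F|}{2\Delta}\Big)\le q,
\]
and the invariants hold. The child part contains $F'$, so the parts form a tree-partition.

To compute the sets $F'$, list the unplaced neighbors of $P$. Two of them, $u$ and $u'$, belong together exactly when the path from $\eta(u)$ to $\eta(u')$ avoids $X$. Both this grouping and the choice of $X$ take $k^{O(1)}$ time with ancestor queries. Every call places a vertex, so there are $O(n)$ calls.
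\end{proof}

The next lemma is a tree analogue of the known tradeoff between rate, distance and trellis complexity \cite{lafourcade}.

\begin{lemma}\label{lem:dist}
If $tw(G)\le k$ and the code has rate at least $\rho>0$, then $d_{\min}=O(k/\rho)$.
\end{lemma}

\begin{proof}
Take the partition of Lemma~\ref{lem:part}, and let $M=\lfloor\Delta p/\rho\rfloor+1$. Process its tree bottom-up. Cut the edge above a non-root node whenever the parts still connected to it from below, including its own, contain at least $M$ variable nodes. This makes at most $n/M$ cuts. Each resulting piece has at most $p+DM=O(k/\rho)$ variable nodes.

At most $\Delta pn/M<\rho n$ variable nodes have a neighbor in another piece. Hence some nonzero codeword vanishes on all of them. Each variable node in its support has all its checks in its own piece. So its restriction to any piece is a codeword, and one of these restrictions is nonzero.
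\end{proof}

The third lemma handles a graph somewhat larger than the sets being counted. If $\psi_u$ is a function on the subsets of $\delta(u)$ and $Y$ is any set of edges, we abbreviate $\psi_u(Y\cap\delta(u))$ to $\psi_u(Y)$.

\begin{lemma}\label{lem:local}
Fix $C>0$, and let $A$ be a sufficiently large integer. Let $J$ be a graph with maximum degree at most $\Delta$ and at most $A\,2^{C(\log A)^{1/4}}$ vertices. Give each vertex $u$ a function $\psi_u$ from the subsets of its incident edges to a commutative ring. Suppose that $\prod_u\psi_u(Y)=0$ whenever $|Y|>\Delta A$. Then
\[
\sum_{Y\subseteq E(J)}\prod_u\psi_u(Y)
\]
can be computed with $2^{O(A/(\log A)^{1/4})}$ operations.
\end{lemma}

\begin{proof}
Split the vertices into $\lceil A^{1/3}\rceil$ blocks of size at most $A^{3/4}$. For $i<j$, let $E_{ij}$ be the set of edges between blocks $i$ and $j$. Enumerate the integer vectors $(m_{ij})$ with $0\le m_{ij}\le|E_{ij}|$ and $\sum m_{ij}\le\Delta A$. There are $2^{O(A^{2/3}\log A)}$ of them.

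For each vector, form a Ring CSP instance. It has one variable for each pair $i<j$, ranging over the $m_{ij}$-element subsets of $E_{ij}$. It has one constraint for each block, which depends on the variables of the pairs containing that block. The constraint is the product of the $\psi_u$ in the block, summed over all subsets of the edges inside the block. All tables can be built with $2^{O(A^{3/4})}$ operations.

The partition function is the total contribution of the sets $Y$ with $|Y\cap E_{ij}|=m_{ij}$ for all $i<j$. By the hypothesis, adding these partition functions gives the required sum.

Every constraint has width at most $\beta=\Delta A^{3/4}$. Every variable occurs in two constraints, and distinct assignments give distinct edge sets of size at most $\Delta A$. By \eqref{eq:binom}, the total width is
\[
w=2\log\prod_{i<j}\binom{|E_{ij}|}{m_{ij}}=O\big(A(\log A)^{1/4}\big).
\]
Apply Theorem~\ref{thm:csp}. If $w\le A^{7/8}$, its exponent is $O(A^{7/8})$. Otherwise $\log(2+w/\beta)=\Omega(\log A)$, and its exponent is $O(A/(\log A)^{1/4})$.
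\end{proof}

\subsection{Codes with Bounded Degree}

We first count all trapping sets up to a prescribed size. The width is allowed to exceed this size, which will be useful in Corollary~\ref{cor:nodec}.

\begin{theorem}\label{thm:enum}
Let $G$ be a Tanner graph of bounded degree, given with a tree decomposition of width $k$. Let $A\ge2$ be an integer with $k\le A\log^2A$. The numbers of $(a,b)$-trapping sets, for all $a\le A$ and all $b$, can be computed in time $2^{O(A/\log\log A)}n$. For any one such pair with a nonzero count, a trapping set can be found within the same bound.
\end{theorem}

\begin{proof}
We may increase $A$ until it exceeds any required constant. Compute the partition of Lemma~\ref{lem:part}, and put
\[
\ell_0=\lceil(\log A)^{1/8}\rceil,\qquad \ell_1=\ell_0^2,\qquad
h=\sum_{\ell=\ell_0}^{\ell_1}\frac1\ell .
\]
Then $\ln\ell_0\le h\le\ell_0$, so $h=\Omega(\log\log A)$. For large $A$ we also have $p\le2^{\ell_0}A$. Define the thresholds $\theta_\ell=\Delta A/(h\ell)$, which satisfy
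\begin{equation}\label{eq:theta}
\sum_{\ell=\ell_0}^{\ell_1}\theta_\ell=\Delta A.
\end{equation}

\noindent\textbf{Tables}: For a variable node $v$ and a check node $c$, define functions of a subset $I$ of the incident edges by
\[
\varphi_v(I)=\mathbf 1_{I=\emptyset}+y\,\mathbf 1_{I=\delta(v)},\qquad
\varphi_c(I)=z^{|I|\bmod2}.
\]
Expanding each $\varphi_v$ into its two summands gives
\begin{equation}\label{eq:enum}
\sum_{Y\subseteq\mathcal E}\prod_u\varphi_u(Y)=\sum_{S\subseteq\mathcal L}y^{|S|}z^{|\Gamma^o(S)|}.
\end{equation}
We compute in the ring
\[
\Lambda=(\mathbb Z/2^\mu\mathbb Z)[y,z]/(y^{A+1},z^{\Delta A+1}),
\]
where $\mu=A\lceil\log(n+1)\rceil$. This preserves all required coefficients, because $b\le\Delta a$ and $\binom na<2^\mu$ for $a\le A$. An operation in $\Lambda$ takes $A^{O(1)}$ time.

For a node $t$, let $I_t$ be the set of edges with both ends in $V_t$. For $\sigma\subseteq E_t$, define
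\begin{equation}\label{eq:Z}
Z_t(\sigma)=\sum_{Y\subseteq I_t}\ \prod_{u\in V_t}\varphi_u(\sigma\cup Y).
\end{equation}
At the root, $Z_t(\emptyset)$ equals \eqref{eq:enum}. We compute $Z_t(\sigma)$ bottom-up, but only for $|\sigma|\le\theta_{\ell_0}$.

\noindent\textbf{Choice of a layer}: Fix $t$. Let $N_\ell$ be the set of its descendants at distance exactly $\ell$, and let $E^\ell=\bigcup_{s\in N_\ell}E_s$. For $\ell_0\le\ell\le\ell_1$, these layers are disjoint subsets of $I_t$, and
\begin{equation}\label{eq:layer}
|E^\ell|\le D^\ell\Delta p\le(2D)^\ell\Delta A.
\end{equation}

If $|Y|>\Delta A$ in \eqref{eq:Z}, then $Y$ touches more than $A$ variable nodes of $V_t$. Each contributes a factor $0$ or $y$, so the term vanishes in $\Lambda$. By \eqref{eq:theta}, every nonzero term therefore has an index $\ell\in[\ell_0,\ell_1]$ with $|Y\cap E^\ell|\le\theta_\ell$. We classify the terms by the first such $\ell$ and by $\tau=Y\cap E^\ell$.

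\noindent\textbf{Update rule}: Let $U_\ell=V_t\setminus\bigcup_{s\in N_\ell}V_s$, and define
\[
K_\ell(\sigma,\tau)=\sum_{Y'}\ \prod_{u\in U_\ell}\varphi_u(\sigma\cup\tau\cup Y').
\]
Here $Y'$ ranges over the sets of edges inside $U_\ell$ such that $|Y'\cap E^i|>\theta_i$ for all $\ell_0\le i<\ell$.

The set $I_t$ is the disjoint union of the edges inside $U_\ell$, the layer $E^\ell$, and the sets $I_s$ for $s\in N_\ell$. All earlier layers lie inside $U_\ell$. Thus the sum factors once $\ell$ and $\tau$ are fixed, and
\begin{equation}\label{eq:rec}
Z_t(\sigma)=\sum_{\ell=\ell_0}^{\ell_1}\sum_{\substack{\tau\subseteq E^\ell\\|\tau|\le\theta_\ell}}
K_\ell(\sigma,\tau)\prod_{s\in N_\ell}Z_s(\tau\cap E_s).
\end{equation}
This includes the case $N_\ell=\emptyset$, where $\tau=\emptyset$ and the product is $1$. Since $\theta_\ell\le\theta_{\ell_0}$, all entries $Z_s$ on the right have already been computed.

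\noindent\textbf{Local sums}: To compute $K_\ell(\sigma,\tau)$, adjoin to $\Lambda$ indeterminates $\xi_i$ for $\ell_0\le i<\ell$, with $\xi_i^{\Delta A+1}=0$. On the subgraph induced by $U_\ell$, let $\psi_u(Y')=\varphi_u(\sigma\cup\tau\cup Y')$. If $u$ is a variable node, multiply this by $\prod_i\xi_i^{|Y'\cap E^i\cap\delta(u)|}$.

As above, terms with $|Y'|>\Delta A$ vanish. Moreover,
\[
|U_\ell|\le D^{\ell_1}p\le A\,2^{O((\log A)^{1/4})}.
\]
So Lemma~\ref{lem:local} applies. In its output, the exponent of $\xi_i$ records $|Y'\cap E^i|$. Adding the coefficients of the monomials in which each $\xi_i$ has exponent above $\theta_i$ gives $K_\ell(\sigma,\tau)$. An operation in the extended ring takes $A^{O(\ell_1)}$ time, so one local sum takes $2^{O(A/(\log A)^{1/4})}$ time.

\noindent\textbf{Complexity}: By \eqref{eq:binom} and \eqref{eq:layer}, the logarithm of the number of sets $\tau$ at level $\ell$ is at most
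\[
\frac{\Delta A}{h\ell}\log\big(e(2D)^\ell h\ell\big)=O(A/h),
\]
where we used $h\le\ell$. The same estimate with $\ell=\ell_0$ bounds the number of sets $\sigma$. Hence \eqref{eq:rec} fills the table of one node in time
\[
2^{O(A/h)}\,2^{O(A/(\log A)^{1/4})}=2^{O(A/\log\log A)}.
\]
There are $O(n)$ nodes.

\noindent\textbf{Finding a set}: Every coefficient of a factor or partial product in \eqref{eq:rec} counts sets of $a'$ variable nodes, for some $a'\le A$. So no positive coefficient vanishes modulo $2^\mu$.

Start at the root with the monomial $y^az^b$. Given a monomial occurring in $Z_t(\sigma)$, choose a term of \eqref{eq:rec} in which it occurs. Using the partial products, write it as a product of monomials occurring in the factors. For each variable node $v\in U_\ell$ in turn, replace $\varphi_v$ by one of its two summands, chosen so that the monomial assigned to $K_\ell$ still occurs. Output $v$ if the second summand is chosen. Then continue at each $s\in N_\ell$. Each node is visited at most once, so the time bound is unchanged.
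\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Fix $\Delta$ and $\rho>0$. Let $G$ be a Tanner graph of maximum degree at most $\Delta$, whose code has length $n$ and rate at least $\rho$. Given a tree decomposition of width $k$, the minimum distance, the number of minimum-weight codewords and one such codeword can be computed in time $2^{O(k/\log\log k)}n$.
\end{theorem}

\begin{proof}
Start with the least $A\ge2$ such that $k\le A\log^2A$. Apply Theorem~\ref{thm:enum}, and double $A$ until an $(a,0)$-trapping set appears. By Lemma~\ref{lem:dist}, this happens with $A=O(k)$.
\end{proof}

\begin{corollary}\label{cor:nodec}
Under the same degree and rate conditions, with $k=tw(G)$ and no decomposition given, the same output can be computed in time $2^{O(k/\log\log k)}n+n^{O(1)}$.
\end{corollary}

\begin{proof}
A tree decomposition of width $k'=O(k\log(k+1))$ can be found in polynomial time \cite{amir}. The least $A\ge2$ with $k'\le A\log^2A$ is $O(k)$, and Lemma~\ref{lem:dist} still gives $d_{\min}=O(k)$. So the doubling again stops with $A=O(k)$.
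\end{proof}

\subsection{Arbitrary Tanner Graphs}\label{sec:arb}

We now drop the conditions on degree and rate. We use essentially the tables of \cite{peng}, and speed up the joins with the Walsh--Hadamard transform, as in \cite{cygan,vanrooij}. The new point is that the overhead of a join is governed by its \emph{smaller} side, and that these overheads sum to $O(kn)$.

A table entry is either $0$ or a monomial $my^a$ with $m>0$, recording a minimum size $a$ and its multiplicity $m$. When entries are added, only the term of lowest degree is kept. For tables $f,g$ indexed by $\mathbb F_2^r$, put
\[
(f*g)(x)=\sum_u f(x\oplus u)g(u).
\]
Let $\tilde O$ hide factors polynomial in $r$ and $\log W$. If both tables have degrees at most $W\ge1$, then $f*g$ takes $\tilde O(W2^r)$ operations. Indeed, we transform both tables as vectors of ordinary polynomials, multiply pointwise by fast polynomial multiplication \cite{cantor}, transform back, and take lowest terms. We call this a \emph{bounded convolution}.

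\begin{lemma}\label{lem:coset}
Let $f$ have degrees at most $W\ge1$. Suppose that its support is a union of at most $m$ cosets of a given subspace $V$, with at most one point removed. For any table $g$, the table $f*g$ can be computed with $\tilde O(mW2^r)$ operations.
\end{lemma}

\begin{proof}
Treat the cosets separately and add the results. So let $f$ be supported on $x_0\oplus V$, with at most one point missing. For each coset $C$ of $V$, the outputs in $x_0\oplus C$ involve only the values of $g$ on $C$. If these are not all zero, let $\mu_C$ be their least degree, attained at $u_C$.

For all but at most one $x\in x_0\oplus C$, we have $f(x\oplus u_C)\ne0$. For such $x$, the output has degree at most $\mu_C+W$, so entries of $g$ of larger degree do not affect it. In each $C$, delete those entries and divide the others by $y^{\mu_C}$. One bounded convolution, followed by restoring these factors, gives all nonexceptional outputs. There are at most $2^r/|V|$ exceptional outputs, and each is computed directly from $|V|$ terms.
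\end{proof}

\begin{theorem}\label{thm:gen0}
Given any Tanner graph and a tree decomposition of width $k$, MINIMUM TRAPPING SET with $b=0$ can be solved in time $k^{O(1)}2^kn$.
\end{theorem}

\begin{proof}
We state the update rules for general $b$. Make the decomposition nice. Let $F_t$ be the set of vertices that occur below $t$ but not in $B_t$. All their neighbors lie in $F_t\cup B_t$.

For $L\subseteq B_t\cap\mathcal L$, $R\subseteq B_t\cap\mathcal R$ and $0\le d\le b$, consider the sets $X\subseteq F_t\cap\mathcal L$ with
\begin{equation}\label{eq:type}
\Gamma^o(X)\cap B_t=R,\qquad|\Gamma^o(X\cup L)\cap F_t|=d.
\end{equation}
Let $f_t(L,R,d)$ be the lowest term of $\sum y^{|X|}$ over the nonempty such $X$. Let $e_t(L,R,d)$ be $1$ if $X=\emptyset$ satisfies \eqref{eq:type}, and $0$ otherwise. Entries with $d<0$ are zero.

The table $e_t$ is determined by the numbers $|\Gamma^o(L)\cap F_t|$. These add at a join and increase by a parity bit when a check is forgotten, so they are easy to maintain. The answer is $f_t(\emptyset,\emptyset,b)$ at the root. Below, $t'$ and $t''$ denote children of $t$.

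\noindent\textbf{Leaf node}: All entries of $f_t$ are zero.

\noindent\textbf{Introduce node}: The new vertex has no neighbor in $F_t$. For a variable node $v$, we have $f_t(L,R,d)=f_{t'}(L\setminus\{v\},R,d)$. For a check node $c$, the entry is $f_{t'}(L,R,d)$ if $c\notin R$, and zero otherwise.

\noindent\textbf{Forget variable node $v$}: Put $R'=R\oplus(\Gamma(v)\cap B_t)$. Separating the cases $v\notin X$ and $v\in X$ gives
\[
\begin{split}
f_t(L,R,d)={}&f_{t'}(L,R,d)\\
&+y\,(f_{t'}+e_{t'})(L\cup\{v\},R',d).
\end{split}
\]

\noindent\textbf{Forget check node $c$}: Put $\pi=|\Gamma(c)\cap L|\bmod2$. Separating the cases $c\notin\Gamma^o(X)$ and $c\in\Gamma^o(X)$ gives
\[
\begin{split}
f_t(L,R,d)={}&f_{t'}(L,R,d-\pi)\\
&+f_{t'}(L,R\cup\{c\},d-1+\pi).
\end{split}
\]

\noindent\textbf{Join node}: The set $F_t$ is the disjoint union of $F_{t'}$ and $F_{t''}$, and no edge joins these two sets. So sizes add, the values of $d$ add, and the sets $R$ combine by $\oplus$. For fixed $L$, write $f_t^d=f_t(L,\cdot,d)$, and similarly $e_t^d$. Then
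\begin{equation}\label{eq:join}
f_t^d=\sum_{i+j=d}\big(f_{t'}^i*f_{t''}^j+e_{t'}^i*f_{t''}^j+f_{t'}^i*e_{t''}^j\big).
\end{equation}
The last two convolutions are trivial, since each $e$ vanishes outside $R=\emptyset$. For the first, name the children so that $W_t=|F_{t'}|\le|F_{t''}|$. If $W_t=0$, then $f_{t'}=0$. Otherwise $f_{t'}$ has degrees at most $W_t$. Consider the subspace
\[
V=\{\Gamma^o(X): X\subseteq F_{t'}\cap\mathcal L,\ \Gamma^o(X)\subseteq B_t\}.
\]
It consists of $\emptyset$ and the support of $f_{t'}(\emptyset,\cdot,0)$, so it is known.

Prescribe the set $\Gamma^o(X\cup L)\cap F_{t'}$. By linearity, the attainable values of $\Gamma^o(X)\cap B_t$, for $X\subseteq F_{t'}\cap\mathcal L$, form a coset of $V$ if there are any. There are at most $W_t^i$ prescriptions of size $i$. Excluding $X=\emptyset$ removes at most the point $R=\emptyset$. Hence Lemma~\ref{lem:coset} applies to $f_{t'}^i$ with $m=W_t^i$.

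\noindent\textbf{Complexity}: Let $b=0$, so that $m=1$. If $B_t$ has $r$ checks, there are at most $2^{k+1-r}$ choices of $L$. We use Lemma~\ref{lem:coset} when $W_t\le2^k$, and direct evaluation in time $O(4^k)$ otherwise. Apart from $k^{O(1)}2^k$ time at every node, a join thus costs $k^{O(1)}2^k\min\{W_t,2^k\}$.

Let $N=O(n)$ be the number of vertices. For $j\ge1$, the join nodes with $W_t\ge j$ are closed under lowest common ancestors. If there are $q\ge1$ of them, then $q+1$ of their $2q$ child subtrees contain none of them. These subtrees are disjoint, and each forgets at least $j$ vertices. So $q\le N/j$, and
\begin{equation}\label{eq:sum}
\sum_{t\text{ join}}\min\{W_t,2^k\}\le\sum_{j=1}^{2^k}\frac Nj=O(kn).
\end{equation}
This proves the time bound.

A smallest set is found by tracing back through the tables, trying $O((b+1)2^k)$ splits at each join. If the number of sets is not required, reset each nonzero coefficient to $1$ after every update. Integers of $O(k+\log n)$ bits then suffice.
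\end{proof}

\section{Computing the Size and Number of the Smallest Trapping Sets with $b>0$}\label{sec:pos}

For $b>0$, a positive rate no longer bounds the minimum size. That size therefore enters the subexponential bound.

\begin{theorem}\label{thm:subb}
Let $G$ be a Tanner graph of bounded degree, and let $b>0$. Suppose that $G$ has a trapping set with $b$ unsatisfied checks, and let $a$ be the least size of one. Given a tree decomposition of width $k$, MINIMUM TRAPPING SET can be solved in time
\[
2^{O((k+a)/\log\log(k+a))}n.
\]
Without a decomposition, the bound holds for $k=tw(G)$ after adding $n^{O(1)}$.
\end{theorem}

\begin{proof}
Double $A$ as in Theorem~\ref{thm:main} and Corollary~\ref{cor:nodec}, until Theorem~\ref{thm:enum} reports a set with $b$ unsatisfied checks. This happens with $A=O(k+a)$.
\end{proof}

Combining Theorem~\ref{thm:enum} with Lemma~\ref{lem:dist} also gives the whole trapping set spectrum up to any constant multiple of the distance.

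\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, and for any constant $C$, the numbers of $(a,b)$-trapping sets for all $a\le Cd_{\min}$ and all $b$ can be computed in time $2^{O(k/\log\log k)}n$.
\end{corollary}

For arbitrary Tanner graphs, the support of a table may now meet many cosets, so we need a second convolution algorithm. It uses the sorting and grouping idea familiar from $(\min,\max)$-convolution \cite{kosaraju}.

\begin{lemma}\label{lem:group}
Let $f$ have degrees at most $W\ge1$, and let $g$ be any table on $\mathbb F_2^r$. Then $f*g$ can be computed with $\tilde O(W^{1/2}2^{3r/2})$ operations.
\end{lemma}

\begin{proof}
Put $s=\lceil(W2^r)^{1/2}\rceil$. Let class $i$ consist of the nonzero entries of $g$ with degree in $[iW,(i+1)W)$. At most $2^r/s$ classes have more than $s$ entries. The contribution of each takes one bounded convolution, after division by $y^{iW}$.

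Sort the remaining nonempty classes by index. Pack consecutive classes into at most $2^r/s+1$ groups of at most $2s$ entries each. Convolve the indicator function of each group with that of the support of $f$. For every output $x$, this identifies the first group, if any, that contains some $u$ with $f(x\oplus u)\ne0$.

If this $u$ is in class $i$, it contributes a term of degree less than $(i+2)W$. All classes beyond the next group have index at least $i+2$. So scanning these two groups gives the lowest term contributed to $x$ by all the groups, including its multiplicity. Finally, add the contributions of the large classes. The total cost is $\tilde O(W4^r/s+s2^r)$.
\end{proof}

\begin{theorem}\label{thm:genb}
Given any Tanner graph, a tree decomposition of width $k$ and $b\ge0$, MINIMUM TRAPPING SET can be solved in time
\[
k^{O(1)}(b+1)^2\,2^{(3b+1)k/(2b+1)}\,n.
\]
\end{theorem}

\begin{proof}
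Use the tables, update rules and traceback of Theorem~\ref{thm:gen0}. At a join there are at most $(b+1)^2$ pairs $(i,j)$ in \eqref{eq:join}. Suppose first that $1\le W=W_t\le2^k$, and use the faster of Lemmas~\ref{lem:coset} and~\ref{lem:group}. Up to a factor $k^{O(1)}$, the cost of one pair, over all $L$, is at most
\[
W2^k\min\{W^b,\ 2^{k/2}W^{-1/2}\}\le W2^k\,2^{bk/(2b+1)}.
\]
Here the minimum is bounded by the geometric mean with weights $1/(2b+1)$ and $2b/(2b+1)$. If $W_t>2^k$, direct evaluation costs $O(4^k)$. In both cases the cost is at most
\[
k^{O(1)}\min\{W_t,2^k\}\,2^{(3b+1)k/(2b+1)},
\]
and we sum using \eqref{eq:sum}. The remaining work is $k^{O(1)}(b+1)^22^k$ per node.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We show that Theorem~\ref{thm:main} needs both its hypotheses, and that $a$ cannot be dropped from Theorem~\ref{thm:subb}. The EVEN SET problem asks whether a binary matrix $H$ has a nonzero kernel vector of weight at most $t$. With parameter $t$, it is W[1]-hard under randomized reductions \cite{evenset}.

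\begin{theorem}
Let $s$ be a positive, computable, nondecreasing and unbounded function. Suppose that, given a path decomposition of width $k$, the least size of an $(a,b)$-trapping set can be computed in time $2^{k/s(k)}n^{O(1)}$ in one of the following cases:
\begin{enumerate}
\item $b=0$, and the rate is at least $1/2$;
\item $b=0$, and the maximum degree is at most $3$;
\item $b=1$, the maximum degree is at most $6$, and the rate is at least $1/2$.
\end{enumerate}
Then every problem in $\mathrm W[1]$ has a randomized fixed-parameter algorithm.
\end{theorem}

\begin{proof}
Take an instance of EVEN SET with $N\ge t$ columns. Multiply $H$ on the left by a uniformly random matrix with $r=\lceil t\log(N+1)\rceil+4$ rows. By a union bound, with probability at least $15/16$ this creates no new kernel vector of weight at most $t$. So assume that $H$ has $r$ rows. If $N<2r$, then $N$ is bounded in terms of $t$ and we use exhaustive search. Otherwise we reduce to instances of polynomial size and width $k=r+O(1)$, as follows.

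\noindent\textbf{Case 1}: The code of $H$ has rate at least $1/2$. Use one bag per variable node, containing that node and all $r$ checks.

\noindent\textbf{Case 2}: Put $M=rN$. Replace coordinate $j$ by variables $x_{1,j},\dots,x_{M,j}$, with checks $x_{i,j}+x_{i+1,j}=0$ for $i<M$. For $i\le r$ and $j\le N$, add the check
\[
u_{i,j-1}+H_{ij}x_{i,j}+u_{i,j}=0.
\]
Here $u_{i,1},\dots,u_{i,N-1}$ are new variables, and $u_{i,0}=u_{i,N}=0$ are constants. All degrees are at most $3$. Sweep the graph by increasing $j$, and for each $j$ by increasing $i$. Keeping one variable $u_{i,\cdot}$ per row and $O(1)$ other vertices gives a path decomposition of width $r+O(1)$.

The codewords correspond bijectively to the kernel vectors of $H$. A kernel vector of weight $w$ gives a codeword with weight in $[Mw,M(w+1))$. So the answer is yes exactly when some nonzero codeword has weight less than $M(t+1)$.

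\noindent\textbf{Case 3}: Take the graph of Case 2, with $n'$ variable nodes. Add $n'$ disjoint checks, each on four new variable nodes, and then duplicate every check. For each $j\le N$, form one instance by adding a single check adjacent only to $x_{1,j}$. The degrees are at most $6$, the rate is at least $3/5$, and the width is still $r+O(1)$.

Duplicated checks are unsatisfied in pairs. Hence a set with exactly one unsatisfied check contains $x_{1,j}$ and satisfies all duplicated checks. The minimum size of such a set, over all $j$, is the distance of the code in Case 2.

In all three cases $k=O(t\log N)$. If $s(k)\ge t$, then $2^{k/s(k)}=N^{O(1)}$. Otherwise $k$ is bounded by a computable function of $t$. Either way, EVEN SET is solved in randomized fixed-parameter time.
\end{proof}

\section{Conclusion}\label{sec:con}

Given a tree decomposition, the distance of a bounded-degree, constant-rate LDPC code and its multiplicity can be computed in time linear in the length and subexponential in the width. For bounded degrees, the same holds for trapping sets of size $O(k)$. These bounds are asymptotic, their constants are very large, and we have not implemented the algorithms. For arbitrary Tanner graphs, elementary methods lower the base of the linear-time algorithm from $4$ to $2$ when $b=0$, and below $2^{3/2}$ for every $b$. We do not know whether the saving $\log\log k$ can be raised to a power of $\log k$, or whether base $2$ is attainable in linear time for $b>0$.

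\end{document}
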